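\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,microtype,booktabs,array}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\Ex}{\mathbb{E}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\KL}{KL}

\title{Acyclicity Testing Beyond Taylor Order:\\
Completion Width, Induced Matchings,\\ and Pascal's Triangle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A smooth nonnegative acyclicity constraint cannot respond before order $2r$ to
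a cycle that needs $r$ new edges.  A statistical test need not be smooth, and
might therefore escape this barrier.  We determine the exponent of the best
possible test.  Fix a base DAG and $m$ candidate edges whose minimal cycle
completions have at most $r$ edges, and observe the candidate weights in
Gaussian noise of variance $1/n$.  For disjoint $r$-edge completions, the
smallest detectable squared distance from the DAG set is
$\Theta(m^{1-1/(2r)}/n)$, so the Taylor order limits every test.  Overlapping
completions are polynomially harder.  For each fixed $r$, the worst case is
\[
m^{\,1-\frac{1}{2\Phi(r)}+o(1)}\big/n,
\qquad \Phi(r)=1,3,5,9,11,15,19,27,\ldots,
\]
where $\Phi(r)\asymp r^{\log_23}$ counts the odd entries in the first $r$ rows
of Pascal's triangle.  The lower bound hides cycles in nested
Ruzsa--Szemer\'edi graphs.  The upper bound holds for any support hypothesis
whose minimal forbidden sets have at most $r$ elements.  In particular, testing
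whether a Gaussian mean is supported on an independent set of a known graph has
worst-case exponent $5/6$.
\end{abstract}

\section{Introduction}

Estimated edge weights are almost never exactly zero, so an estimated graph is
usually cyclic even when the true graph is not.  Checking acyclicity from data
means deciding whether the observed cycles can be attributed to noise.  We study
this decision in the Gaussian experiment
\begin{equation}
\widehat x=x+Z/\sqrt n,\qquad Z\sim N(0,I_m),
\label{eq:model}
\end{equation}
where $x$ contains the weights of $m$ candidate edges added to a known DAG.

One natural rule thresholds a smooth exact constraint such as NOTEARS or DAGMA
\citep{zheng2018,bello2022}.  \citet{wu2026} identify its limits through the
\emph{completion width} $r$, the largest size of a minimal set of candidates
that closes a cycle.  Along such a set, every smooth nonnegative exact
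constraint vanishes to order at least $2r$, and its error-bound exponent is at
most $1/(2r)$.  They also show, in fixed dimension, that no single tolerance
calibrates a positive-walk constraint at all DAGs.  Nonsmooth statistics and
discrete searches are outside their assumptions.  We ask how much sensitivity
is available when every procedure is allowed, and whether $2r$ remains the
governing number.

The answer depends on how completions overlap.  If they are disjoint, the tester
knows which products of weights to inspect.  If they overlap, the nonzero
products can lie in one of many possible subfamilies, and the data may be too
weak to locate it.  This concealment can be repeated inside each half of a
completion.  Halving a completion then leads to the recurrence
\begin{equation}
\Phi(r)=\Phi(\lceil r/2\rceil)+2\Phi(\lfloor r/2\rfloor),
\qquad \Phi(0)=0,\quad\Phi(1)=1.
\label{eq:recurrence}
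\end{equation}

The argument has three parts.
\begin{itemize}
\item For disjoint completions, we show that the minimax squared separation has
exponent $1-1/(2r)$ in $m$.  Giving up smoothness does not remove the order
$2r$.
\item For overlapping completions, we construct candidate subspaces on $2m$
nodes where no test improves on the exponent $1-1/(2\Phi(r))$.  The orders
$4,6,8,10$ are replaced by $6,10,18,22$, and the ratio $\Phi(r)/r$ is
unbounded.
\item We prove that this exponent is achievable on every candidate subspace of
width $r$.  The proof merges parts of a planted completion according to their
posterior dependence, and arrives at the same recurrence.
\end{itemize}

Width one is classical signal detection, with exponent $1/2$
\citep{ingster2003,baraud2002}.  The exponent stays $1/2$ when \emph{all}
$r$-element supports are forbidden and $r$ is fixed \citep{carpentier2019}.  We
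know of no earlier worst-case rate for general forbidden sets, even at $r=2$.
Our lower bound uses the induced matchings of \citet{ruzsa1978}, which
\citet{fischer2002} applied to lower bounds in property testing.  Our upper
bound borrows the entropy argument behind pinning lemmas
\citep{montanari2008,raghavendra2012}.  Appendix~\ref{app:prior} compares these
and other related results with ours.

\section{Setup and Scope}

We use the completion geometry of \citet{wu2026}.  Let $\W$ be a weighted DAG
and let $F$ be a set of $m$ absent edges, identified with $[m]$.  A
\emph{minimal completion} is an inclusion-minimal $C\subseteq F$ for which
$\supp(\W)\cup C$ is cyclic.  These sets form a family $\mathcal C_{\min}$,
assumed nonempty, and $r_\W(F)$ is the largest size of a member.  Let
$\mathcal D_F$ be the set of $x\in\R^m$ whose support contains no minimal
completion.

For a family $\mathcal C$ of nonempty subsets of $[m]$ and weights $a\ge0$, put
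\[
\cost_{\mathcal C}(a)=\min\Big\{\sum_{e\in R}a_e:
R\cap C\ne\varnothing\text{ for all }C\in\mathcal C\Big\}.
\]
Then $\dist(x,\mathcal D_F)^2=\cost_{\mathcal C_{\min}}(x\circ x)$.  This is
the least squared weight of candidates whose deletion restores acyclicity.

\begin{definition}[Separation radius]
The radius $\rho^*(\W,F)$ is the infimum of those $\rho$ for which some test,
possibly randomized, satisfies
\[
\sup_{x\in\mathcal D_F}\Pr\nolimits_x(\text{reject})+
\sup_{\dist(x,\mathcal D_F)\ge\rho}\Pr\nolimits_x(\text{accept})\le\tfrac12
\]
in the experiment of Eq.~\eqref{eq:model}.
\end{definition}

The tester knows $(\W,F)$ and has unlimited computation.  The width $r$ is fixed
while $m$ grows, and $O_r$ hides factors that depend only on $r$.  Since
$n(\rho^*)^2$ does not depend on $n$, all proofs take $n=1$ and write $Y=x+Z$.
We write $z^T=\prod_{e\in T}z_e$.

\section{The Width--Separation Law}

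Let $s(j)$ be the number of ones in the binary expansion of $j$, and define
$\Phi(r)=\sum_{0\le j<r}2^{s(j)}$.  Splitting the sum by the parity of $j$ gives
Eq.~\eqref{eq:recurrence}.  This function counts the odd entries in the first
$r$ rows of Pascal's triangle, and
$0.81\,r^{\log_23}\le\Phi(r)\le r^{\log_23}$
\citep{harborth1977,hwang2024}.

\begin{theorem}[Worst-case separation at width $r$]
\label{thm:main}
For every $r\ge1$ there is a constant $K_r$ such that, for all $m\ge K_r$,
\[
m^{1-\frac1{2\Phi(r)}}\,e^{-K_r\sqrt{\log m}}
\;\le\;\max_{|F|=m,\ r_\W(F)\le r}n\,\rho^*(\W,F)^2
\;\le\;K_r\,m^{1-\frac1{2\Phi(r)}}\log m .
\]
The lower bound holds for a graph on $2m$ nodes in which every minimal
completion has exactly $r$ edges.  The upper bound holds with
$\mathcal C_{\min}$ replaced by any family of nonempty sets of size at most $r$.
\end{theorem}

The disjoint case shows how much of this difficulty is due to Taylor order.

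\begin{proposition}[Disjoint completions]
\label{prop:disjoint}
Let $r\ge2$.  If the minimal completions partition $F$ into sets of size $r$,
then $n\rho^*(\W,F)^2=\Theta_r(m^{1-1/(2r)})$ as $m\to\infty$.
\end{proposition}

\begin{table}[h]
\centering
\caption{Exponent of $m$ in the squared separation radius.}
\begin{tabular}{lcccccc}
\toprule
Width $r$ & 1 & 2 & 3 & 4 & 5 & 8\\
\midrule
Disjoint completions & $1/2$ & $3/4$ & $5/6$ & $7/8$ & $9/10$ & $15/16$\\
Worst case & $1/2$ & $5/6$ & $9/10$ & $17/18$ & $21/22$ & $53/54$\\
\bottomrule
\end{tabular}
\end{table}

The construction splits completions in half.  The upper bound needs the fact
that no other split is more effective.

\begin{lemma}[Unequal splits]
\label{lem:split}
If $a\ge b\ge0$, then $\Phi(a+b)\ge\Phi(a)+2\Phi(b)$.
\end{lemma}

Appendix~\ref{app:proofs} proves this lemma and
Proposition~\ref{prop:disjoint}.  The next two sections prove
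Theorem~\ref{thm:main}.

\section{From Induced Matchings to Hidden Cycles}
\label{sec:lower}

A \emph{layered graph} of length $\ell$ and breadth $g$ has $\ell$ layers of $g$
vertices, with edges only from one layer to the next.  A \emph{route} is a path
from the first layer to the last, and a \emph{packing} is a set of
vertex-disjoint routes.  An \emph{end vertex} is a vertex in the first or last
layer.

Routes become minimal completions under the node splitting used by
\citet{wu2026}.  Replace each vertex $v$ by a candidate edge $v^-\to v^+$.  Add
a fixed edge $u^+\to v^-$ whenever $uv$ is an edge, and whenever $u$ is in the
last layer and $v$ is in the first.  The fixed graph is acyclic.  Every cycle
alternates between fixed and candidate edges and visits the layers in cyclic
order.  Hence a set of candidates closes a cycle exactly when it contains a
route.

Fix an amplitude $0<t\le1$.  Given a vertex set $U$, let $x_v=\pm t$ with
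independent fair signs for $v\in U$, and let $x_v=0$ otherwise.  We need two
laws for $U$, one with no routes and one with many, that give nearly the same
law for $Y$.  The induction requires control over each route separately.

\begin{definition}[Switching gadget]
A \emph{gadget} consists of a layered graph of length $\ell$, a random packing
$\Pi$, and a law for $U$ given $(\Pi,J)$ for every $J\subseteq\Pi$, such that
\begin{enumerate}
\item[(i)] every route contained in $U$ belongs to $J$;
\item[(ii)] each route of $J$ is contained in $U$ with conditional probability
$2^{1-\ell}$.
\end{enumerate}
It has \emph{coverage} $\alpha$ if each end vertex lies on a route of $\Pi$ with
probability at least $\alpha$.
\end{definition}

Let $p_{\Pi,J}$ be the density of $Y$ given $(\Pi,J)$.  By M\"obius inversion,
write $p_{\Pi,J}=\sum_{S\subseteq J}\tilde p_{\Pi,S}$.  Give each route $\tau$ a
switch $\sigma_\tau\in\{0,1\}$ and take $J=\{\tau\in\Pi:\sigma_\tau=1\}$.  The
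density of $Y$ is then
\begin{equation}
p_\sigma=\sum_{\text{packings }S}\sigma^Sf_S,
\qquad f_S=\Ex\big[\mathbf 1\{S\subseteq\Pi\}\,\tilde p_{\Pi,S}\big].
\label{eq:expansion}
\end{equation}
This multilinear expansion determines the $f_S$ uniquely.  The function
$f_\varnothing$ is a positive density, and $\int f_S=0$ for $S\ne\varnothing$.

\begin{definition}[Leakage]
A gadget has \emph{leakage} $\kappa$ if there are weights $\lambda_S\ge0$ on
packings, with $\lambda_\varnothing=1$, such that
\begin{align}
\int\frac{(\sum_Sw_Sf_S)^2}{f_\varnothing}&\le\sum_S\lambda_Sw_S^2
&&\text{for all real }(w_S),\label{eq:gram}\\
\sum_{S\text{ covers }v}\lambda_S&\le\kappa
&&\text{for every end vertex }v.\label{eq:load}
\end{align}
\end{definition}

Because $\int f_S=0$ for nonempty $S$, it suffices to check
Eq.~\eqref{eq:gram} when $w_\varnothing=0$.  The inequality bounds a Gram matrix
by a diagonal matrix in the semidefinite order, so it is preserved by tensor
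products.  Every nonempty packing covers a first-layer vertex.  Thus, for the
switch settings $\sigma\equiv1$ and $\sigma\equiv0$,
\begin{equation}
\chi^2(p_{\mathbf 1}\,\|\,p_{\mathbf 0})
\le\sum_{S\ne\varnothing}\lambda_S\le g\kappa.
\label{eq:chi}
\end{equation}

The \emph{basic gadget} is a single vertex.  Its one route always belongs to
$\Pi$, and the vertex is in $U$ exactly when that route is in $J$.  It has
coverage $1$ and leakage $\cosh(t^2)-1\le t^4$.

\begin{lemma}[Replication]
\label{lem:replicate}
Independent disjoint copies of a gadget with leakage $\kappa$, of total breadth
$g$, form a gadget with the same coverage and leakage $\kappa e^{g\kappa}$.
\end{lemma}

\begin{proof}
The $f_S$ are tensor products, so use the product weights.  A copy of breadth
$g_0$ has total weight at most $1+g_0\kappa\le e^{g_0\kappa}$.  In
Eq.~\eqref{eq:load}, the copy containing $v$ contributes at most $\kappa$ and
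the others together at most $e^{g\kappa}$.
\end{proof}

A matching in a graph is \emph{induced} if the graph has no other edge between
its vertices.  The next lemma shows that a hidden choice among $D$ induced
matchings divides the leakage by $D$.

\begin{lemma}[Hidden join]
\label{lem:join}
Take two gadgets of equal breadth, with lengths $\ell_i$, coverages $\alpha_i$,
and leakages $\kappa_i$.  Connect the last layer of the first to the first layer
of the second by a bipartite graph $H$.  Suppose the edges of $H$ are
partitioned into $D$ induced matchings and every vertex of $H$ has degree at
least $\beta D$.  Then the combined graph carries a gadget with coverage
$\alpha_1\alpha_2\beta/2$ and leakage $\kappa_1\kappa_2/(8D)$.
\end{lemma}

\begin{proof}
Call the vertices of $H$ \emph{ports}.  Draw the two packings $\Pi_1,\Pi_2$ and
a matching $H_*$ independently.  With probability $1/2$ the matching is empty;
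otherwise it is uniform among the $D$ given ones.  Let $\Pi$ consist of the
concatenations $\tau_1\tau_2$ with $\tau_i\in\Pi_i$ whose ports are joined in
$H_*$.

Given $J\subseteq\Pi$, assign a bit to every port.  Independently for each
$uv\in H_*$, the bit at $u$ is fair.  The bit at $v$ equals it if $uv$ lies on a
route of $J$, and is its complement otherwise.  Unmatched ports receive $0$.
Let $J_i$ contain the routes of $\Pi_i$ whose port has bit $1$.  Draw $U_i$ from
$(\Pi_i,J_i)$, independently for $i=1,2$, and set $U=U_1\cup U_2$.  Averaging
over $(\Pi_1,\Pi_2,H_*)$ given $\Pi$ defines the law of $U$ given $(\Pi,J)$.

If $U$ contains a route $\tau_1\tau_2$, then $\tau_i\in J_i$, so both ports have
bit $1$ and are covered by $H_*$.  Since $H_*$ is induced, it contains the edge
between them.  Equal bits then force $\tau_1\tau_2\in J$, which proves (i).  A
route of $J$ is contained in $U$ with probability
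$\frac12\,2^{1-\ell_1}2^{1-\ell_2}$, which proves (ii).  Each port is matched
with probability at least $\beta/2$, so independence gives the stated coverage.

To compute Eq.~\eqref{eq:expansion}, take packings $S_1,S_2$ of the two halves.
Let $S=S_1*S_2$ be the set of concatenations $\tau_1\tau_2$, $\tau_i\in S_i$,
whose ports are adjacent in $H$.  This set does not depend on $H_*$.  Condition
on $(\Pi_1,\Pi_2,H_*)$ with $S_i\subseteq\Pi_i$.  The event
$\{S_1\subseteq J_1,S_2\subseteq J_2\}$ is impossible unless $H_*$ covers all
ports of $S_1$ and $S_2$.  If it does, then by inducedness these ports meet
exactly $|S_1|+|S_2|-|S|$ edges of $H_*$, and the event has probability
$2^{-(|S_1|+|S_2|-|S|)}\sigma^S$.  Therefore
\begin{equation}
f_S=\sum_{S_1*S_2=S}c(S_1,S_2)\,f^{(1)}_{S_1}\otimes f^{(2)}_{S_2},
\qquad
c(S_1,S_2)=\frac{\Pr(H_*\text{ covers these ports})}{2^{|S_1|+|S_2|-|S|}}.
\label{eq:join}
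\end{equation}
If $S\ne\varnothing$, a covering matching must contain the edges of $H$ used by
$S$.  At most one of the $D$ matchings does, so $c(S_1,S_2)\le1/(4D)$.

The event $H_*=\varnothing$ gives
$f_\varnothing\ge\frac12f^{(1)}_\varnothing\otimes f^{(2)}_\varnothing$.  Each
pair $(S_1,S_2)$ occurs in Eq.~\eqref{eq:join} for only one $S$.  The tensor
product of the two bounds \eqref{eq:gram} thus proves Eq.~\eqref{eq:gram} for
the new gadget, with
\[
\lambda_S=\frac1{8D^2}\sum_{S_1*S_2=S}\lambda^{(1)}_{S_1}\lambda^{(2)}_{S_2}
\qquad(S\ne\varnothing).
\]
Suppose $S$ covers a first-layer vertex $v$.  Then $S_1$ has a unique route
through $v$, and $S_2$ covers one of the at most $D$ neighbors of its port.  The
sum in Eq.~\eqref{eq:load} is at most $\kappa_1\cdot D\kappa_2/(8D^2)$.  The
last layer is symmetric.
\end{proof}

We use the standard graphs of \citet{ruzsa1978}.  For large even $g$,
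\citet{behrend1946} gives a set $B\subseteq\{1,\ldots,g/2-1\}$ of size
$g\,e^{-O(\sqrt{\log g})}$ with no nontrivial three-term arithmetic progression.
On two copies of $\mathbb Z_g$, join $u$ to $v$ when $v-u\in B$.  The matchings
\[
H_\omega=\{(\omega+b,\ \omega+2b):b\in B\},\qquad\omega\in\mathbb Z_g,
\]
partition the edges.  They are induced, since an edge $(\omega+b,\omega+2b')$
requires $2b'=b+b''$ with $b''\in B$, and hence $b=b'$.  Thus $D=g$ and
$\beta=e^{-O(\sqrt{\log g})}$.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Let $G$ be a large multiple of $100$, and put $t=G^{-1/4}$.  We claim that for
each $\ell\le r$ there is a gadget of length $\ell$ with
\[
\text{breadth }g_\ell=G^{\Phi(\lfloor\ell/2\rfloor)},\qquad
\text{leakage }G^{-\Phi(\ell)},\qquad
\text{coverage }e^{-O_r(\sqrt{\log G})}.
\]
The basic gadget covers $\ell=1$.  For $\ell\ge2$, put $a=\lceil\ell/2\rceil$
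and $b=\lfloor\ell/2\rfloor$.  Replicate the gadgets of lengths $a$ and $b$ to
breadth $g_\ell=G^{\Phi(b)}$, a multiple of both their breadths.  By
Lemma~\ref{lem:replicate}, each leakage grows by a factor of at most $e$.  Join
them with $D=g_\ell$.  The resulting leakage is
\[
\frac{e^2}{8}\,G^{-\Phi(a)-\Phi(b)}\,G^{-\Phi(b)}\le G^{-\Phi(\ell)},
\]
which proves the claim.

Now take $k\ge G/100$ copies of the length-$r$ gadget, with total breadth
$g=G^{\Phi(r)}/100$.  Equation~\eqref{eq:chi} and Lemma~\ref{lem:replicate} give
$\chi^2(p_{\mathbf 1}\|p_{\mathbf 0})\le e^{0.01}/100$.  Hence
$\TV(p_{\mathbf 1},p_{\mathbf 0})<0.06$.

With all switches off, $U$ contains no route and $x\in\mathcal D_F$.  With all
switches on, the routes in $U$ are disjoint.  Their number is a sum of $k$
independent variables in $[0,g_r]$, each of mean at least $\alpha g_r$, where
$\alpha=e^{-O_r(\sqrt{\log G})}$.  By Chebyshev's inequality it is at least
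$\alpha g/2$, except with probability $4/(\alpha k)=o(1)$.  On that event,
\[
\dist(x,\mathcal D_F)^2\ge t^2\alpha g/2
=G^{\Phi(r)-1/2}\,e^{-O_r(\sqrt{\log G})}.
\]
At this separation, every test has total error at least $0.94-o(1)$.  Choose $G$
as large as possible subject to $rg\le m$, so that
$G=\Theta_r(m^{1/\Phi(r)})$, and add $m-rg$ isolated candidates.
\end{proof}

\section{Posterior Stability and a Matching Test}
\label{sec:upper}

We first replace the Gaussian observation by a bounded one.  Put
$z_0=\Pr(|Z_1|>1)<1/2$.  A \emph{reading} of $\mu\in[0,1]^m$ is a random vector
$X$ with mean $\mu$ and independent coordinates in $\{1,-z_0/(1-z_0)\}$.  If
$Y\sim N(\theta,I_m)$, then
\begin{equation}
X_e=\frac{\mathbf 1\{|Y_e|>1\}-z_0}{1-z_0}
\label{eq:reading}
\end{equation}
is a reading with $\mu_e=\psi(\theta_e)$.  The function $\psi$ is even and
strictly increasing in $|\theta_e|$, with $\psi(0)=0$ and $\psi''(0)>0$.  Hence
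$\psi(\theta_e)\ge c_0\min\{\theta_e^2,1\}$ for an absolute constant $c_0>0$.

\subsection{Sets that a close prior can suppress}

In this subsection and the next, all subsets of $[m]$ have at most $r$
elements.  Fix a finitely supported prior $\nu$ on $[0,1]^m$, and write
$M(T)=\Ex_\nu\mu^T$.  If $M(T)>0$, let $\nu^T$ be $\nu$ reweighted by
$\mu^T/M(T)$.  A \emph{batch} consists of $r$ independent readings of the same
$\mu$.  Let $P_\nu$ be the law of a batch when $\mu\sim\nu$.

\begin{definition}[Stability and suppression]
Put $\delta=1/200$.  A prior $\nu'$ is \emph{close} if
$\TV(P_{\nu'},P_\nu)\le1/10$.  A set $T$ is \emph{stable} if $M(T)>0$ and
$\nu^A$ is close for every $A\subseteq T$.  The prior $\nu'$ \emph{suppresses}
$T$ if $\Ex_{\nu'}\mu^T\le\delta M(T)$.
\end{definition}

Subsets of stable sets are stable, and the empty set is never suppressed.  If a
close prior suppressed too many stable sets, a polynomial statistic would
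distinguish it from $\nu$.  The variance of that statistic depends on its
partial derivatives, which we control by pruning.

\begin{lemma}[Suppression inequality]
\label{lem:suppress}
For every close $\nu'$ there is a function $\xi\ge0$ on nonempty sets, with
$\sum_S\xi(S)^2=O_r(1)$, such that every stable $T$ suppressed by $\nu'$
satisfies
\[
M(T)\le\sum_{\varnothing\ne S\subseteq T}\xi(S)\,M(T\setminus S).
\]
\end{lemma}

\begin{proof}
Let $\mathcal B$ be the family of stable suppressed sets, which we may assume is
nonempty.  Take weights $w\ge0$ on $\mathcal B$ with $\sum_Tw_TM(T)=1$.  For
$\mathcal G\subseteq\mathcal B$, define
\[
L_S^{\mathcal G}(z)=\sum_{T\in\mathcal G,\,T\supseteq S}w_Tz^{T\setminus S},
\qquad b_S=\Ex_\nu L_S^{\mathcal B}(\mu),
\qquad v_S^2=\sum_{S'\supseteq S}b_{S'}^2 .
\]
We show that $\|b\|^2=\sum_{S\ne\varnothing}b_S^2$ is at least a positive
constant $c_r$.  This suffices.  The vector $b$ is linear in $w$, so the minimax
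theorem gives one $\xi\ge0$ with $\|\xi\|^2\le1/c_r$ and
$\langle\xi,b\rangle\ge1$ for every admissible $w$.  Concentrating $w$ on $T$
gives the lemma.

\emph{Pruning.}  Write the batch as $X^{(0)},\ldots,X^{(r-1)}$ and put
$\mathcal G_r=\mathcal B$.  For $i=r-1,\ldots,1$, flag each $i$-element set $S$
with $L_S^{\mathcal G_{i+1}}(X^{(i)})>B_iv_S$, where $B_i$ is chosen below.
Obtain $\mathcal G_i$ by removing from $\mathcal G_{i+1}$ every set that
contains a flagged set.  We prove by downward induction that
\begin{equation}
\Ex\big[L_S^{\mathcal G_i}(\mu)^2\,\big|\,\mu\big]\le A_iv_S^2
\qquad\text{for all }\mu\in[0,1]^m\text{ and }|S|\ge i,
\label{eq:prune}
\end{equation}
with $A_i=O_r(1)$.  We may take $A_r=1$, since $L_S^{\mathcal B}$ is the
constant $b_S$ when $|S|=r$.

For $|S|=i$, let
$N_S=L_S^{\mathcal G_{i+1}}(X^{(i)})-L_S^{\mathcal G_{i+1}}(\mu)$.  Expand it in
the products $(X^{(i)}-\mu)^{S'\setminus S}$.  Given $\mu$, these are
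orthogonal, have second moment at most one, and are independent of
$\mathcal G_{i+1}$.  Thus
\begin{equation}
\Ex[N_S^2\mid\mu]
\le\sum_{S'\supsetneq S}\Ex\big[L_{S'}^{\mathcal G_{i+1}}(\mu)^2\,\big|\,\mu\big]
\le V_iv_S^2,\qquad V_i=2^rA_{i+1}.
\label{eq:variance}
\end{equation}
The value $L_S^{\mathcal G_i}(\mu)$ is zero if $S$ is flagged and lies in
$[0,B_iv_S+|N_S|]$ otherwise.  For larger $S$, pruning can only decrease this
value.  So $A_i=2B_i^2+2V_i$ completes the induction.

Choose $B_i=10\cdot2^r(1+\sqrt{V_i})$.  Under $\nu$, we have
$\Ex|L_S^{\mathcal G_{i+1}}(X^{(i)})|\le(1+\sqrt{V_i})v_S$, so $S$ is flagged
with probability at most $2^{-r}/10$.  Each $T\in\mathcal B$ is therefore
removed with probability at most $1/10$ under $\nu$.  By stability, it is
removed with probability at most $1/5$ under $\nu^T$.

\emph{Testing.}  Put $f=L_\varnothing^{\mathcal G_1}(\mu)$ and
$\widehat f=L_\varnothing^{\mathcal G_1}(X^{(0)})$.  As in
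Eq.~\eqref{eq:variance}, $\Ex[(\widehat f-f)^2\mid\mu]\le2^rA_1\|b\|^2$.  If
$\|b\|^2<c_r$ for a small enough $c_r$, then $|\widehat f-f|<1/40$ with
probability at least $9/10$ for every $\mu$.

Draw $T$ with probability $w_TM(T)$ and then $\mu\sim\nu^T$.  The resulting
prior $\nu^*$ is close, by convexity.  In this experiment,
\[
\Pr(T\in\mathcal G_1,\ f\le\tfrac1{10})
=\Ex_\nu\big[f\,\mathbf 1\{f\le\tfrac1{10}\}\big]\le\tfrac1{10}.
\]
Hence $f>1/10$ with probability at least $7/10$ under $\nu^*$.  Under $\nu'$ we
have $\Ex f\le\delta$, so $f>1/20$ with probability at most $1/10$.  The event
$\{\widehat f>3/40\}$ depends only on the batch.  It has probability at least
$6/10$ under $\nu^*$ and at most $2/10$ under $\nu'$.  This contradicts
$\TV(P_{\nu^*},P_{\nu'})\le2/10$.
\end{proof}

Iterating the inequality places every suppressed stable set above a member of a
small list.

\begin{lemma}[Suppression list]
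\label{lem:list}
For every close $\nu'$ there is a family $\mathcal L$ of nonempty sets, with
$\sum_{S\in\mathcal L}M(S)^2=O_r(1)$, such that every stable set suppressed by
$\nu'$ contains a member of $\mathcal L$.
\end{lemma}

\begin{proof}
Let $\xi$ be given by Lemma~\ref{lem:suppress} for $\nu'$, and let $\xi_S$ be
given by it for $\nu^S$ when $S$ is stable.  Define $\zeta_1=2^r\xi$ and
\[
\zeta_{i+1}(R)=2^r\sum_{\substack{\varnothing\ne S\subsetneq R\\S\text{ stable}}}
\zeta_i(S)\,\xi_S(R\setminus S).
\]
By Cauchy--Schwarz, $\|\zeta_i\|^2=O_r(1)$ for $i\le r$.  Let $\mathcal L$
contain the nonempty $S$ with $\delta M(S)\le\zeta_i(S)$ for some $i\le r$.
This family satisfies the required bound.

Let $T$ be stable and suppressed by $\nu'$.  Consider pairs $(i,S)$ with
$S\subseteq T$, $|S|\ge i$, and $M(T)\le\zeta_i(S)M(T\setminus S)$.
Lemma~\ref{lem:suppress} gives such a pair with $i=1$.  Choose one with $i$
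maximal.  If $\nu^S$ suppressed $T\setminus S$, that lemma would give a nonempty
$S'\subseteq T\setminus S$ with
\[
M(T\setminus S)\le2^r\xi_S(S')\,M\big(T\setminus(S\cup S')\big),
\]
and $(i+1,S\cup S')$ would qualify.  Therefore
$M(T)>\delta M(S)M(T\setminus S)$.  It follows that $\delta M(S)<\zeta_i(S)$, so
$S\in\mathcal L$.
\end{proof}

\subsection{Block merging}

The next lemma produces the function $\Phi$.  When dependent blocks are merged,
the largest is charged once and each of the others twice.

\begin{lemma}[Merging bound]
\label{lem:merge}
Let $0<\varepsilon\le1$.  Let $E$ be a random set, put
$\pi(T)=\Pr(T\subseteq E)$, and suppose that
\begin{equation}
M(T)\ge\varepsilon^{|T|}m\,\pi(T)\qquad\text{for all }T\ne\varnothing.
\label{eq:planted}
\end{equation}
Let $\nu_0$ be close.  If, with probability at least $3/4$, the set $E$ is
stable and suppressed by $\nu_0$, then $m\varepsilon^{2\Phi(r)}=O_r(1)$.
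\end{lemma}

\begin{proof}
Let $\mathcal L_0$ be the list for $\nu_0$.  For each nonempty stable $A$, let
$\mathcal L_A$ be the list for $\nu^A$.

\emph{A typical value of $E$.}  For each $R$ with $\pi(R)>0$, let $u(R)$ be the
sum of the following terms:
\begin{enumerate}
\item[(a)] $1/m$, if $R$ is a singleton;
\item[(b)] $M(R)^2$, if $R\in\mathcal L_0$;
\item[(c)] $\pi(T_0)\,M(S)^2\prod_{i=1}^k\pi(T_i)/\pi(S_i)$, for each partition
$R=T_0\sqcup\cdots\sqcup T_k$ with $k\ge1$, each nonempty stable
$A\subseteq T_0$, and each choice of nonempty $S_i\subseteq T_i$ whose union
$S=S_1\cup\cdots\cup S_k$ lies in $\mathcal L_A$.
\end{enumerate}
Then $\sum_Ru(R)=O_r(1)$.  For (c), sum first over $T_1,\ldots,T_k$, using
$\sum_{T\supseteq S_i}\pi(T)\le2^r\pi(S_i)$.  Then sum over the ordered
partitions of $S$, over $S\in\mathcal L_A$, over $A$, and over $T_0$.  Each sum
costs a factor $O_r(1)$.

The probability that some $R\subseteq E$ has $\pi(R)<u(R)/K$ is at most
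$\sum_Ru(R)/K$.  Choose $K=O_r(1)$ with $K\ge\delta^{-2r}$ so that this is at
most $1/2$.  We can then fix a value of $E$, of positive probability, that is
stable, is suppressed by $\nu_0$, and satisfies
\begin{equation}
\pi(R)\ge u(R)/K\qquad\text{for all }R\subseteq E.
\label{eq:typical}
\end{equation}

\emph{Blocks.}  Put $\gamma(T)=\varepsilon^{2|T|}m\pi(T)$ and
$\vartheta=\varepsilon^2/K^2\le1$.  Note that $\gamma(S)\ge\gamma(T)$ whenever
$S\subseteq T$.  Call a nonempty $T\subseteq E$ \emph{tight} if
$\gamma(T)\ge K\vartheta^{\Phi(|T|)}$.  Singletons are tight by (a).  Partition
$E$ into as few tight blocks as possible.  The \emph{traces} of a subset of $E$
are its nonempty intersections with the blocks.  We claim that every nonempty
$T\subseteq E$, with traces $R_1,\ldots,R_s$, satisfies
\begin{equation}
M(T)\ge\delta^{s-1}\prod_{i=1}^sM(R_i).
\label{eq:factor}
\end{equation}

Use induction on $s$, the case $s=1$ being trivial.  For $s\ge2$, let $T_0$ be a
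largest block meeting $T$, and put $A=T\cap T_0$.  If $\nu^A$ does not suppress
$T\setminus A$, then $M(T)>\delta M(A)M(T\setminus A)$ and the claim follows.

Otherwise $T\setminus A$ contains some $S\in\mathcal L_A$.  Let $S_1,\ldots,S_k$
be its traces, lying in blocks $T_1,\ldots,T_k$, where $1\le k<s$.  The
induction hypothesis and Eq.~\eqref{eq:planted} give
\begin{equation}
M(S)\ge\delta^r\prod_{i=1}^k\varepsilon^{|S_i|}m\,\pi(S_i).
\label{eq:traces}
\end{equation}
Put $R=T_0\cup\cdots\cup T_k$.  Term (c) and
Eqs.~\eqref{eq:typical} and \eqref{eq:traces} yield
\begin{align*}
\gamma(R)&\ge\frac{\delta^{2r}}K\,\gamma(T_0)\prod_{i=1}^k\gamma(T_i)\gamma(S_i)
\ge\frac{\delta^{2r}}K\,\gamma(T_0)\prod_{i=1}^k\gamma(T_i)^2\\
&\ge\delta^{2r}K^2\,\vartheta^{\Phi(|T_0|)+2\sum_{i=1}^k\Phi(|T_i|)}
\ge K\vartheta^{\Phi(|R|)}.
\end{align*}
The last step applies Lemma~\ref{lem:split} $k$ times, which is allowed because
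$|T_0|\ge|T_i|$.  Thus $R$ is tight, contrary to the minimality of the
partition.  This proves Eq.~\eqref{eq:factor}.  Consequently
Eq.~\eqref{eq:traces} holds for every nonempty $S\subseteq E$.

\emph{Conclusion.}  Since $E$ is stable and suppressed by $\nu_0$, it contains
some $S\in\mathcal L_0$.  Term (b) gives $K\pi(S)\ge M(S)^2$.  Bound one factor
$M(S)$ by Eq.~\eqref{eq:planted} and the other by Eq.~\eqref{eq:traces}:
\[
K\pi(S)\ge\delta^rm\,\pi(S)\prod_i\gamma(S_i)
\ge\delta^rm\,\pi(S)\,\vartheta^{\Phi(r)}.
\]
Here we used that the $S_i$ lie in distinct tight blocks and that $\Phi$ is
increasing and superadditive.  Hence
$m\varepsilon^{2\Phi(r)}\le\delta^{-r}K^{2\Phi(r)+1}$.
\end{proof}

\subsection{From stability to a test}

Stability can be obtained by conditioning.  A completion carries only
$O_r(\log m)$ bits, so knowing it can change the prediction of only a few
batches.

\begin{proposition}[Testing from readings]
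\label{prop:readings}
For large $m$ there are $\varepsilon=O_r(m^{-1/(2\Phi(r))})$ and
$L=O_r(\log m)$ with the following property.  For every family $\mathcal C$ of
nonempty subsets of $[m]$ of size at most $r$, some test based on $L$
independent readings distinguishes
\[
\cost_{\mathcal C}(\mu)=0\qquad\text{from}\qquad
\cost_{\mathcal C}(\mu)\ge(r+1)\varepsilon m,
\]
with each error probability at most $1/8$.
\end{proposition}

\begin{proof}
Choose $\varepsilon$ so that $m\varepsilon^{2\Phi(r)}$ is a constant larger than
both $1$ and the bound in Lemma~\ref{lem:merge}.  For large $m$, we have
$1/m\le\varepsilon\le1$.  We may assume that the alternative is nonempty.  Let
$\nu_0$ and $\nu$ be finitely supported priors on the null and the alternative.
Let $Q_0$ and $Q$ be the resulting laws of $k$ batches, all drawn from the same
$\mu$.  We show that $\TV(Q,Q_0)>1/160$ for a suitable $k=O_r(\log m)$.
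Suppose otherwise.

\emph{Planting.}  For $\mu$ in the alternative, consider the members of
$\mathcal C$ on which every $\mu_e\ge\varepsilon$.  Give them weights $y_C\ge0$
of maximum total, subject to $\sum_{C\ni e}y_C\le\mu_e$ for all $e$.  The
coordinates with equality, together with those where $\mu_e<\varepsilon$, meet
every member of $\mathcal C$.  Their $\mu$-weight is at most
$r\sum_Cy_C+\varepsilon m$, so $\sum_Cy_C\ge\varepsilon m$.  Draw $E=C$ with
probability proportional to $y_C$, independently of the readings given $\mu$.
Then, for $T\ne\varnothing$,
\begin{equation}
\Pr(T\subseteq E\mid\mu)\le\frac{\mu^T}{\varepsilon^{|T|}m}.
\label{eq:kernel}
\end{equation}
Indeed, the left side is at most $\mu_e/(\varepsilon m)$ for any $e\in T$, and
it vanishes unless $\mu\ge\varepsilon$ on $T$.

\emph{Conditioning.}  Draw $\mu\sim\nu$, the set $E$, and the $k$ batches.
Independently draw $j$ uniformly from $\{0,\ldots,k-1\}$.  Let $\nu_j$ and
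$\nu_{0,j}$ be the two posteriors given the first $j$ batches; if $Q_0$ gives
that history probability zero, take $\nu_{0,j}=\nu_0$.  Let $R_j$ be the law of
the next batch given the history and $E$.

For $A\subseteq C$, the law of $\mu$ given $E=C$ has density at most
$1/(\varepsilon^r\Pr(E=C))$ with respect to $\nu^A$, because
$\mu^A\ge\varepsilon^r$ on that event and $M(A)\le1$.  The same bound holds for
the corresponding laws of the batches.  Reweighting by $\mu^A$ commutes with
conditioning on the history.  The chain rule for relative entropy, averaged over
$E$, therefore gives
\[
\Ex\sum_{A\subseteq E}\KL\big(R_j\,\|\,P_{\nu_j^A}\big)
\le\frac{2^r}k\Big(\operatorname{Ent}(E)+r\log\frac1\varepsilon\Big)
\le\frac{2^{r+1}r\log m}k,
\]
where $\operatorname{Ent}(E)\le r\log m$ is the Shannon entropy of $E$.  Take
$k=O_r(\log m)$ large enough.  By the inequalities of Markov and Pinsker, with
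probability at least $7/8$ every $P_{\nu_j^A}$, $A\subseteq E$, is within
$1/20$ of $R_j$ in total variation.  This includes $A=\varnothing$, so $E$ is
then stable for $\nu_j$.

The triangle inequality also gives
$\Ex\,\TV(P_{\nu_j},P_{\nu_{0,j}})\le2\TV(Q,Q_0)\le1/80$.  Thus $\nu_{0,j}$ is
close to $\nu_j$ with probability at least $7/8$.  We can therefore fix $j$ and
a history for which $\nu_{0,j}$ is close and $E$ is stable with conditional
probability at least $3/4$.

Averaging Eq.~\eqref{eq:kernel} over $\nu_j$ gives Eq.~\eqref{eq:planted} for
the conditional law of $E$.  The prior $\nu_{0,j}$ suppresses every
$C\in\mathcal C$, since $\mu^C=0$ on the null.  Lemma~\ref{lem:merge} now
contradicts the choice of $\varepsilon$.

\emph{Separation.}  The sample space of $k$ batches is finite, and the convex
hulls of the null and alternative laws are at total variation distance at least
$1/160$.  A separating hyperplane gives a $[0,1]$-valued statistic whose mean
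under any alternative exceeds its mean under any null by at least $1/160$.
Average it over a constant number of independent repetitions and apply
Chebyshev's inequality.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Take $L$ from Proposition~\ref{prop:readings}, enlarged so that
$L\ge8\log(16m)$.  An observation $Y\sim N(x,I_m)$ can be split into $s$
independent $N(x/\sqrt s,I_m)$ vectors $Y/\sqrt s+Z_i-\bar Z$, using auxiliary
standard Gaussian vectors $Z_1,\ldots,Z_s$ with average $\bar Z$.  Split $Y$ in
two, and split the second part into $L$ pieces.  This gives
$Y'\sim N(x/\sqrt2,I_m)$ and, independently, $L$ readings with
$\mu_e=\psi(x_e/\sqrt{2L})$.

Put $B=\{e:|Y'_e|>\sqrt L/2\}$.  With probability at least
$1-2me^{-L/8}\ge7/8$,
\begin{equation}
B\subseteq\supp(x),\qquad x_e^2\le2L\quad\text{for all }e\notin B.
\label{eq:screen}
\end{equation}
Reject if $B$ contains a minimal completion.  Otherwise apply
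Proposition~\ref{prop:readings} to
$\mathcal C=\{C\setminus B:C\in\mathcal C_{\min}\}$.

Assume Eq.~\eqref{eq:screen}.  If $x\in\mathcal D_F$, then $B$ contains no
minimal completion and $\cost_{\mathcal C}(\mu)=0$.  For any $x$ that reaches
the second stage,
\[
\cost_{\mathcal C}(\mu)\ge\frac{c_0}{2L}\cost_{\mathcal C}(x\circ x)
\ge\frac{c_0}{2L}\dist(x,\mathcal D_F)^2.
\]
Each error is thus at most $1/4$ when $\rho^2=2L(r+1)\varepsilon m/c_0$, which
is $O_r(m^{1-1/(2\Phi(r))}\log m)$.  The proof uses no property of
$\mathcal C_{\min}$ other than the sizes of its members.
\end{proof}

\section{Implications}

Thresholded residuals, feedback-arc-set statistics, and searches over node
orders are all tests.  On the subspaces of Section~\ref{sec:lower}, none of them
can distinguish a DAG from a graph whose cheapest candidate repair costs
$m^{1-1/(2\Phi(r))-o(1)}/n$.  At width four this cost is already
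$m^{17/18-o(1)}/n$, compared with the squared error $m/n$ of estimating every
candidate weight.

Completion width nevertheless gives a guarantee.  Bounding it is enough to make
testing polynomially easier than estimation, however the completions overlap.
The order $2r$ of \citet{wu2026} describes the gain for disjoint completions.
Uniformly over candidate subspaces it must be replaced by $2\Phi(r)$, and no
further increase is needed.

Three questions remain.  The optimal test comes from a separation argument, and
we do not give an efficient implementation.  The two bounds differ by a factor
$e^{O_r(\sqrt{\log m})}$, mostly from Behrend's construction.  Finally, $r$ is
fixed, so the theorem does not determine the rate when all entries of a
$d\times d$ matrix are candidates and the width is $d$.

\subsection*{AI use statement}
This paper, including its proofs, was produced by an AI system.  No claim rests
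on a numerical experiment.

\appendix

\section{Proofs of the Auxiliary Results}
\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:split}]
Use induction on $a+b$.  Equality holds when $b=0$ or $a=b$, so let $a>b\ge1$.
Write $a_+=\lceil a/2\rceil$ and $a_-=\lfloor a/2\rfloor$, and likewise for $b$.
Then $a_-\ge b_+$.  If $a$ and $b$ are not both odd,
Eq.~\eqref{eq:recurrence} and the induction hypothesis give
\[
\Phi(a+b)=\Phi(a_++b_+)+2\Phi(a_-+b_-)\ge\Phi(a)+2\Phi(b).
\]
If both are odd, they give
\[
\Phi(a+b)=\Phi(a_++b_-)+2\Phi(a_-+b_+)
\ge\Phi(a)+2\Phi(b_-)+4\Phi(b_+)\ge\Phi(a)+2\Phi(b).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:disjoint}]
Put $N=m/r$.  For the lower bound, join $r$ basic gadgets along single edges,
with $D=\beta=1$.  The result has one route, leakage $t^{4r}$, and coverage
$2^{1-r}$.  Take $N$ copies and choose $t$ so that $Nt^{4r}=1/100$.  As in
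Section~\ref{sec:lower}, the two laws of $Y$ are within $0.06$ in total
variation.  With all switches on, $\Omega_r(N)$ routes are present with
probability tending to one.  Hence
$(\rho^*)^2=\Omega_r(Nt^2)=\Omega_r(N^{1-1/(2r)})$.

For the upper bound, form $X$ from $Y$ by Eq.~\eqref{eq:reading}.  Reject if
$\sum_CX^C>3\sqrt N$, or if $|Y_e|>\sqrt{2\log(16m)}$ on all of some completion.
The sum has variance at most $N$ and has mean zero under the null.  The null
error is thus at most $1/9+1/8$.

Put $y_C=\min_{e\in C}x_e^2$, so that $\dist(x,\mathcal D_F)^2=\sum_Cy_C$.  The
test rejects with probability at least $7/8$ if some $y_C>8\log(16m)$, or if
$c_0^r\sum_C\min\{y_C,1\}^r\ge6\sqrt N$.  Suppose neither holds.  By H\"older's
inequality, the terms with $y_C\le1$ sum to $O_r(N^{1-1/(2r)})$.  There are
$O_r(\sqrt N)$ other terms, and they sum to $O_r(\sqrt N\log m)$.  This is of
smaller order because $r\ge2$.
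\end{proof}

\section{Relation to Prior Work}
\label{app:prior}

Table~\ref{tab:prior} records the closest results and the borrowed tools.  We
claim no novelty for the arithmetic properties of $\Phi$.

\begin{table}[h]
\centering
\footnotesize
\caption{Earlier results and their relation to Theorem~\ref{thm:main}.}
\label{tab:prior}
\begin{tabular}{p{0.22\textwidth}p{0.33\textwidth}p{0.35\textwidth}}
\toprule
Work & Earlier contribution & Relation to this paper\\
\midrule
\citet{wu2026}
& Completion width, Taylor and error-bound barriers, fixed-dimensional null
laws, and the node-splitting realization.
& We bound all tests as the number of candidates grows.  The worst-case order is
$2\Phi(r)$.\\
\addlinespace
\citet{lepski1999,carpentier2019}
& Moment-matching priors; minimax rates for testing sparsity.
& The disjoint lower bound is a moment-matching construction.  The larger
exponent uses dependent priors and overlapping forbidden sets.\\
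\addlinespace
\citet{addario2010,neykov2019}
& Detection of structured supports against a zero mean; tests of undirected
graph properties under a minimum signal strength.
& Here the null is a union of coordinate subspaces, and the hard alternatives
have every weight far below the noise level.\\
\addlinespace
\citet{yoshida2026,czumaj2026}
& Query lower bounds for testing directed acyclicity.
& Our tester sees every candidate, with noise.\\
\addlinespace
\citet{behrend1946,ruzsa1978,fischer2002}
& Graphs with many large induced matchings and their use in property testing.
& Lemma~\ref{lem:join} nests these graphs while controlling a likelihood Gram
matrix.\\
\addlinespace
\citet{montanari2008,raghavendra2012}
& Conditioning reduces dependence, by an entropy argument.
& We apply the argument to the identity of a planted completion.\\
\addlinespace
\citet{kim2000,campos2024}
& Polynomial concentration through partial derivatives; container lemmas stated
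through small covers.
& These ideas motivate Lemmas~\ref{lem:suppress} and \ref{lem:list}.  Their
theorems are not used.\\
\bottomrule
\end{tabular}
\end{table}

\end{document}
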